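\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Exact Rates of Channel Information Leakage under\\ R\'enyi and Gaussian Blowfish Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Blowfish policy selects the pairs of databases that a mechanism must make hard to distinguish. We determine how much information can escape when those pairs are protected in the R\'enyi, concentrated or Gaussian sense. For every finite policy, and every R\'enyi budget that is finite at order two and bounded away from zero, worst-case min-entropy leakage equals the value of a game on killed random walks, up to an additive term depending only on the budget. For unconstrained databases of $n$ records over a fixed finite secret graph, with R\'enyi orders scaled by $n$, we find the exact worst-case min-entropy leakage and Shannon capacity per record as $n\to\infty$. Both come from one discounted control problem, whose dimension does not depend on $n$. The result covers $\rho$-concentrated and $\mu$-Gaussian privacy with $\rho=\mu^2/2=c/n$. On a connected secret graph this is the window in which leakage rises from nothing to the whole record, and as $c\to0$ the two measures separate, with rates of order $\sqrt c$ and $c$. For distance-regular secret graphs, including ordinary differential privacy, both rates in this window are given by a scalar differential equation.
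\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{rivacy} definitions restrict a mechanism one pair of neighbouring databases at a time. Quantitative information flow~\cite{smith} asks how much the mechanism can then reveal about the database as a whole. For pure differential privacy~\cite{dmns}, Alvim \emph{et al.}~\cite{alvim} found the worst-case min-entropy leakage by averaging channels over the symmetries of the Hamming graph. Edwards \emph{et al.}~\cite{edwards} took the question to Blowfish privacy~\cite{he}, where a policy selects the neighbouring pairs and any graph can result. They bounded the leakage of an $\epsilon$-private mechanism by $\log\sum_t e^{\epsilon d_t}$, where the $d_t$ are the diameters of the graph's components.

Mechanisms built from Gaussian noise have no finite $\epsilon$. They are analysed with R\'enyi~\cite{mironov}, zero-concentrated~\cite{bs} or Gaussian~\cite{drs} privacy, each of which makes sense on any adjacency graph. These definitions tolerate larger likelihood ratios on rarer events. The protection offered by a path therefore depends on how much probability travels along it, as well as on its length. To our knowledge the exact worst-case leakage rates under these definitions were unknown, even for the ordinary neighbouring relation.

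This paper determines them. Take $n$ unconstrained records over a fixed finite secret graph, and allow R\'enyi divergence $\frac n\alpha\Lambda(\frac\alpha n)$ at order $\alpha$, for a convex function $\Lambda$ as in Definition~\ref{def:price}. We show that the worst-case min-entropy leakage per record converges to
\[
\max_p\ \inf_{(W_\tau)}\ \int_0^\infty e^{-\tau}\Big[I_p(W_\tau)+\Lambda\big(|\dot W_\tau|\big)\Big]\,d\tau .
\]
Here a single record with law $p$ is observed through a kernel $W_\tau$, which starts as the identity and is degraded by moving mass along secret edges. One pays for the mutual information $I_p(W_\tau)$ that remains and for the speed of the motion. The price of speed is the privacy budget. If the mutual information is capped at $R$, the same problem gives the leakage of mechanisms with $e^{nR}$ outputs. The worst-case Shannon capacity is the largest $R$ at which it is optimal not to move.

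The formula has a non-asymptotic counterpart for min-entropy leakage that holds for all finite policies, constrained or not. After reviewing earlier work and background (Section~\ref{sec:bg}), we state both results and evaluate them in Section~\ref{sec:main}. Proofs are in Section~\ref{sec:proofs}.

\subsection{Related Work}
Under pure differential privacy, min-entropy leakage was bounded by Barthe and K\"opf~\cite{bk} and by Alvim \emph{et al.}~\cite{alvim}, who also considered mechanisms with few outputs. On general metrics, ElSalamouny \emph{et al.}~\cite{elsalamouny} identified priors that admit explicit optimal mechanisms, and Fernandes \emph{et al.}~\cite{fernandes} studied leakage capacities through linear programming.

For Shannon information, McGregor \emph{et al.}~\cite{mcgregor} proved an $O(\epsilon n)$ bound under pure privacy. De~\cite{de} used error-correcting codes to show that approximately private mechanisms can reveal nearly all of a correlated database. Our mechanisms also decode a code. The closest earlier bound in our setting is due to Bun and Steinke~\cite{bs}: under $\rho$-zero-concentrated privacy, mutual information is at most $\rho n^2$.

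Work on reconstruction attacks bounds the probability of recovering one record~\cite{balle}, and a sharp transition for that problem was found recently~\cite{cairney}. Mahloujifar \emph{et al.}~\cite{mahloujifar} bound the number of correctly guessed records under $f$-differential privacy by a recursion on Hamming distance. Our upper bound is a recursion in a similar spirit, run on joint types over an arbitrary secret graph, and we construct mechanisms that match it.

We use the orbit averaging of~\cite{alvim,edwards}, the method of types~\cite{ck}, and the dynamic programming principle for discounted control~\cite{bardi}. The duality behind Theorem~\ref{thm:oneshot} is that of geometric programming, which Chiang and Boyd~\cite{chiang} applied to capacity and rate--distortion problems.

\section{Background}\label{sec:bg}
Logarithms are natural, $y_+=\max\{y,0\}$, and all databases and outputs range over finite sets.

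\subsection{Blowfish Privacy and R\'enyi Budgets}
A policy $P=(G,\I)$ consists of a simple \emph{secret graph} $G$ on a set $\T$ of $k\ge2$ record values and a set $\I\subseteq\T^n$ of permissible databases. As in~\cite{edwards}, it induces an undirected \emph{adjacency graph} $(\I,\sim)$. For the unconstrained policy $P_n=(G,\T^n)$, two databases are adjacent when they differ in one record and the two values form an edge of $G$. Complete $G$ gives differential privacy. We write $d$ for graph distance, both on values and on databases. A mechanism is a channel $K(z|x)$ with inputs $x\in\I$.

\begin{definition}[R\'enyi Blowfish privacy]
A \emph{budget} is a function $b:(1,\infty)\to(0,\infty]$. A channel is \emph{$(b,P)$-private} if, for all $\alpha>1$ and all $x\sim x'$,
\begin{equation}\label{eq:renyi}
D_\alpha:=\frac1{\alpha-1}\log\sum_z K(z|x)^\alpha K(z|x')^{1-\alpha}\ \le\ b(\alpha).
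\end{equation}
\end{definition}
We call the sum in \eqref{eq:renyi} the \emph{moment} of order $\alpha$. The budget $b\equiv\epsilon$ is pure Blowfish privacy, and $b(\alpha)=\rho\alpha$ is $\rho$-zero-concentrated privacy. Divergences do not increase under post-processing, and are nondecreasing in $\alpha$~\cite{veh}. If all log-likelihood ratios lie in $[-\epsilon,\epsilon]$, then $D_\alpha\le\min\{\epsilon,\alpha\epsilon^2/2\}$~\cite{bs}. If $b$ is finite somewhere, each column $K(z|\cdot)$ is positive on all or none of each component of $(\I,\sim)$.

A channel is \emph{$\mu$-Gaussian private} if, for all $x\sim x'$ and $\epsilon\ge0$,
\begin{equation}\label{eq:gdp}
\sum_z\big(K(z|x)-e^\epsilon K(z|x')\big)_+\ \le\ \E\big(1-e^{\epsilon-Y}\big)_+,\qquad Y\sim N(\mu^2/2,\mu^2).
\end{equation}
This is the privacy-profile form of the definition in~\cite{drs}. It implies $\frac{\mu^2}2$-zero-concentrated privacy~\cite{drs}. The converse loses a constant factor in $\mu$~\cite{chen}.

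\subsection{Quantitative Information Flow}
The min-entropy leakage of $K$, maximised over priors, is~\cite{braun}
\[
I_\infty(K)=\log\sum_z\max_x K(z|x).
\]
Its Shannon capacity is the maximum over priors of the mutual information between input and output.

Replacing each output by a database that maximises its column is post-processing. It produces the \emph{guessing form} of $K$: a channel with outputs in $\I$, no more nonzero columns than before, and $\sum_zK(z|z)=e^{I_\infty(K)}$. If $Z$ has law proportional to $K(z|z)$ on a set $S\subseteq\I$, then
\begin{equation}\label{eq:diag}
\log\sum_{z\in S}K(z|z)=H(Z)+\E\log K(Z|Z).
\end{equation}

\section{Main Results}\label{sec:main}
We begin with arbitrary policies. An \emph{action} is a triple $A=(x,x',\alpha)$ in which either $x\sim x'$, $\alpha>1$ and $b(\alpha)<\infty$, or $x=x'$ and $\alpha=1$. Its cost is $\kappa(A)=(\alpha-1)b(\alpha)$, read as zero when $\alpha=1$.

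Picture a walker who starts at a random database $Z$ and remembers it. On taking action $(x,x',\alpha)$ at $x$, the walker is killed with probability $1/\alpha$, and otherwise moves to $x'$. We record only the start and the fatal action. Formally, a \emph{killed walk} from a law $q$ on $\I$ is a finitely supported measure $\nu(z,A)\ge0$ such that
\begin{equation}\label{eq:balance}
\sum_{A=(x,x',\alpha)}\nu(z,A)\big(\alpha\mathbf 1[x=y]-(\alpha-1)\mathbf 1[x'=y]\big)=q(z)\mathbf 1[y=z]\qquad(z,y\in\I).
\end{equation}
Summing over $y$ in each component shows that $\nu(z,\cdot)$ has mass $q(z)$, all within the component of $z$. So $\nu$ is the law of a pair $(Z,A)$. Put
\[
\Gamma_q=\inf_\nu\big[I(Z;A)+\E\kappa(A)\big],\qquad \Gamma=\sup_q\Gamma_q .
\]

\begin{theorem}[Leakage of an arbitrary policy]\label{thm:oneshot}
Let $P$ be a finite policy and $b$ a budget with $b(2)<\infty$ and $b_*:=\min\{1,\inf b\}>0$. Over all $(b,P)$-private channels,
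\[
\Gamma-b(2)-\log(4/b_*)\ \le\ \sup_K I_\infty(K)\ \le\ \Gamma .
\]
\end{theorem}

For $\rho$-zero-concentrated privacy with $\rho\le1$ the gap is $2\rho+\log(4/\rho)$, whatever the graph. For $b\equiv\epsilon$, let the walker follow a shortest path to one fixed vertex of its component, with $\alpha\to\infty$, and stop there. This recovers the diameter bound of~\cite{edwards}.

We now let $n$ grow with $G$ fixed.

\begin{definition}[Price function]\label{def:price}
A \emph{price} is a convex, lower semicontinuous function $\Lambda:[0,\infty)\to[0,\infty]$ that vanishes at $0$, is finite near $0$, and satisfies $\Lambda(a)\ge c_0a^2$ on $[0,1]$ for some $c_0>0$. Its budget on $n$ records is $b_n(\alpha)=\frac n\alpha\Lambda(\frac\alpha n)$.
\end{definition}
By convexity, $\Lambda$ and $b_n$ are nondecreasing, $b_n(\alpha)\ge c_0\min\{\alpha/n,1\}$, and $b_n(\alpha)=O(1)$ as $n\to\infty$ for each fixed $\alpha$.

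\begin{example}
The price $\epsilon a$ gives pure privacy, and $ca^2$ gives $\frac cn$-zero-concentrated privacy. Changing these prices to $\infty$ for $a>a_0$ gives, respectively, $(a_0n,\epsilon)$-R\'enyi privacy and truncated concentrated privacy~\cite{tcdp}.
\end{example}

For a law $p$ on $\T$, let $\W_p$ be the set of kernels $W(u|j)$, with $j$ in the support of $p$, whose row $j$ is supported on the component of $j$ in $G$. Let $I_p(W)$ be the mutual information of the joint law $p(j)W(u|j)$. Define
\[
d_p(W,W')=\sum_j p(j)\,\mathrm{EM}\big(W(\cdot|j),W'(\cdot|j)\big),
\]
where $\mathrm{EM}$ is earth mover's distance for the metric $d$. The set $\W_p$ is compact and convex, and $d_p$ comes from a norm. Write $|\dot W_\tau|$ for the speed of a curve in this norm. For $R\ge0$ set
\begin{equation}\label{eq:value}
v_{p,R}(W)=\inf\int_0^\infty e^{-\tau}\Big[\min\{I_p(W_\tau),R\}+\Lambda\big(|\dot W_\tau|\big)\Big]d\tau,
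\qquad V(R)=\sup_p v_{p,R}(\Id),
\end{equation}
where the infimum is over Lipschitz curves in $\W_p$ with $W_0=W$.

Among $(b_n,P_n)$-private channels, let $L_n$ be the supremum of $I_\infty$ and $C_n$ the supremum of Shannon capacity. Let $L_n(R)$ be the supremum of $I_\infty$ among those with at most $e^{nR}$ outputs.

\begin{maintheorem}[Exact leakage rates]\label{thm:main}
Fix a finite secret graph $G$ and a price $\Lambda$. For unconstrained databases and every $R>0$, the supremum defining $V(R)$ is attained, and as $n\to\infty$,
\[
\frac{L_n(R)}n\to V(R),\qquad
\frac{L_n}n\to\mathsf L:=V(\log k),\qquad
\frac{C_n}n\to\mathsf C:=\sup\{R\ge0:V(R)=R\}.
\]
For $\Lambda(a)=ca^2$ the same three limits hold over $\sqrt{2c/n}$-Gaussian private channels.
\end{maintheorem}

Concentrated and Gaussian privacy thus have identical rates, although the latter is the stronger requirement. The first limit also gives a strong converse. If a database is uniform on a set of about $e^{nR}$ candidates, with $R>\mathsf C$, then a private mechanism identifies it with probability at most $e^{-n(R-V(R))+o(n)}$.

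\begin{remark}[Pure privacy]
Take $\Lambda(a)=\epsilon a$. Fubini's theorem gives $\int e^{-\tau}|\dot W_\tau|\,d\tau\ge\int e^{-\tau}d_p(\Id,W_\tau)\,d\tau$, so the infimum in \eqref{eq:value} is approached by a single fast initial jump. Hence $V(R)=\min\{R,\mathsf L\}$ and
\[
\mathsf C=\mathsf L=\max_p\min_W\big[I_p(W)+\epsilon\,d_p(\Id,W)\big].
\]
For complete $G$ this is $\log\frac{ke^\epsilon}{k-1+e^\epsilon}$, the min-entropy rate of~\cite{alvim}.
\end{remark}

With a quadratic price a jump is infinitely expensive, and the two measures separate. For connected $G$, let $\Delta$ be the diameter and let $\varrho=\max_p\min_u\sum_jp(j)d(j,u)>0$. This is the discrete form of Gross's rendezvous value~\cite{gross}.

\begin{theorem}[The Gaussian window]\label{thm:window}
Let $G$ be connected and $\Lambda(a)=ca^2$. Then
\[
\frac{c\varrho^2}{(1+\Delta\sqrt{c/2})^2}\ \le\ \mathsf C\ \le\ c\varrho^2 .
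\]
For fixed $G$ we have $\mathsf L=\Theta(\sqrt c)$ as $c\to0$, and $\mathsf C,\mathsf L\to\log k$ as $c\to\infty$.
\end{theorem}

By monotonicity in $\rho$, on a connected secret graph both leakages are $o(n)$ when $\rho n\to0$, and both are $n\log k-o(n)$ when $\rho n\to\infty$.

Symmetric secret graphs allow an explicit answer. Let $G$ be connected and distance-regular. Examples are complete graphs, cycles, and Hamming graphs, which model attribute-level secrets. Then $\zeta(s)=\sum_ue^{-sd(j,u)}$ and $\bar d=\frac1k\sum_ud(j,u)$ do not depend on $j$. Put
\[
r(t)=\log k-\inf_{s\ge0}\big[\log\zeta(s)+st\big].
\]
This function decreases continuously from $\log k$ to $0$ on $[0,\bar d]$, and vanishes afterwards.

\begin{theorem}[Distance-regular secret graphs]\label{thm:ode}
Let $G$ be connected and distance-regular, and let $\Lambda(a)=ca^2$. The equation
\begin{equation}\label{eq:ode}
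w'(t)=-2\sqrt{c\,\big(r(t)-w(t)\big)},\qquad w(\bar d)=0,
\end{equation}
has a unique solution $w\le r$ on $[0,\bar d]$, and on that interval
\[
V(r(t))=r(t)-\Big(\sqrt{r(t)-w(t)}-\sqrt c\,t\Big)_+^2 .
\]
In particular $\mathsf L=w(0)$ and $\mathsf C=\max\{r(t):r(t)-w(t)\le ct^2\}$. As $c\to0$, $\mathsf L\sim2\sqrt c\int_0^{\bar d}\sqrt{r(t)}\,dt$.
\end{theorem}

\begin{example}
For differential privacy on bits, $r(t)=\log2+t\log t+(1-t)\log(1-t)$ and $\varrho=\bar d=\frac12$. As $c\to0$ we get $\mathsf C\sim c/4$ and, evaluating the integral numerically, $\mathsf L\approx0.375\sqrt c$. Adding independent Gaussian noise to each bit at the same privacy level has total capacity $O(1)$ and total min-entropy leakage $O(\sqrt n)$. The worst mechanisms leak $\Theta(n)$ in both senses.
\end{example}

\section{Graph Symmetrisation and Optimal Control}\label{sec:proofs}
A single entropy inequality along an edge gives both upper bounds. Theorem~\ref{thm:oneshot} sums it over a killed walk. For Main Theorem~\ref{thm:main} we average $\log K$ over orbits of the group that permutes records. The inequality then becomes one step of a discounted dynamic program (Lemma~\ref{lem:upper}).

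In the other direction we exponentiate the value function and use it to decode a random code (Lemma~\ref{lem:lower}). Dynamic programming bounds the privacy loss of each output in terms of the rarity of its orbit.

\paragraph{Notation.} Let $\omega(\delta)$ be the largest change in mutual information between two laws on $\T^2$ at total variation distance at most $\delta$. Then $\omega(\delta)\to0$ as $\delta\to0$. Note that $d_p$ is at least the total variation distance between the corresponding joint laws.

Given a type $p_n$ of length $n$, call $W\in\W_{p_n}$ a \emph{lattice kernel} if every $np_n(j)W(u|j)$ is an integer. There are at most $(n+1)^{k^2}$ of them. For $z$ of type $p_n$, the databases with conditional type $W$ given $z$ form one orbit of the record permutations fixing $z$. We use the standard estimates~\cite{ck} that a type class has between $(n+1)^{-k}e^{nH(p_n)}$ and $e^{nH(p_n)}$ elements, and such an orbit has between $(n+1)^{-k^2}e^{nH(W|p_n)}$ and $e^{nH(W|p_n)}$.

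\subsection{Technical Lemmata}
\begin{lemma}\label{lem:step}
Let $K$ be $(b,P)$-private. Let $(Z,A)$ be a finitely supported random pair consisting of an output and an action $A=(x,x',\alpha)$, with $K(Z|x)>0$ almost surely. Then
\[
\E\big[\alpha\log K(Z|x)-(\alpha-1)\log K(Z|x')\big]\le\E\kappa(A)-H(Z|A).
\]
\end{lemma}
\begin{IEEEproof}
Condition on $A$, and let $q$ be the conditional law of $Z$. Jensen's inequality gives $\sum_zq(z)\log(y_z/q(z))\le\log\sum_zy_z$. For $y_z=K(z|x)^\alpha K(z|x')^{1-\alpha}$ the right side is at most $\kappa(A)$. Now average over $A$.
\end{IEEEproof}

For the next two lemmata fix $p$ and $R$. Write $h(W)=(R-I_p(W))_+$ and
\begin{equation}\label{eq:psi}
\psi(W)=R-v_{p,R}(W)=\sup_{W_0=W}\int_0^\infty e^{-\tau}\big[h(W_\tau)-\Lambda(|\dot W_\tau|)\big]d\tau .
\end{equation}
We have $\psi\le R$, and the constant curve shows $\psi\ge h$.

\begin{lemma}\label{lem:dp}
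Suppose $d_p(W_1,W_2)\le\delta$, and $h\ge h_0\geq0$ on the segment from $W_1$ to $W_2$. For every $a>0$ with $\Lambda(a)<\infty$,
\[
\psi(W_2)-\psi(W_1)\le\big(e^{\delta/a}-1\big)\big(\psi(W_1)-h_0+\Lambda(a)\big).
\]
In particular $\psi$ is continuous.
\end{lemma}
\begin{IEEEproof}
Traverse the segment at constant speed in time $\tau=\delta/a$, then follow a nearly optimal curve from $W_2$. This gives $\psi(W_1)\ge(1-e^{-\tau})(h_0-\Lambda(a))+e^{-\tau}\psi(W_2)$. Multiply by $e^\tau$ and rearrange.
\end{IEEEproof}

The construction needs slack in this inequality, and a function that is small throughout a neighbourhood of $\Id$. For $0<\eta<\frac12$ define $S(W)=(1-\eta)W+\eta\,\Id$ and
\[
\tilde\psi(W)=\min\{\psi(W'):d_p(W',S(W))\le\eta\},\qquad
\tilde h(W)=\big(R-\omega(3\eta)-I_p(W)\big)_+,\qquad
\phi=\tilde\psi-\tilde h .
\]
Put $\lambda=1-\eta/2$ and $\alpha_0=6/\eta$.

\begin{lemma}\label{lem:smooth}
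We have $\phi\ge0$, and $\tilde\psi(W)\le\psi(\Id)$ whenever $d_p(W,\Id)\le\eta$. Suppose that $n\ge1/\eta$ and $(1-\eta)\,d_p(W,W')\le(1-2\eta/3)/n$. Then for all $\alpha\ge\alpha_0$,
\[
(\alpha-1)\,n\big(\tilde\psi(W')-\tilde\psi(W)\big)\le\lambda n\phi(W)+\lambda(\alpha-1)b_n(\alpha).
\]
\end{lemma}
\begin{IEEEproof}
Let $W_1$ attain the minimum for $W$. The joint laws of $W_1$ and $W$ are within total variation $2\eta$. So $h\ge\tilde h(W)$ at every kernel within $d_p$-distance $\eta$ of $W_1$. In particular $\tilde\psi(W)\ge h(W_1)\ge\tilde h(W)$. If $d_p(W,\Id)\le\eta$, then $\Id$ competes in the minimum, which proves the second claim.

Let $\delta=(1-2\eta/3)/n\le\eta$. Since $d_p(W_1,S(W'))\le\eta+\delta$, some $W_2$ on the segment from $W_1$ to $S(W')$ lies within $\delta$ of $W_1$ and within $\eta$ of $S(W')$. Thus $\tilde\psi(W')\le\psi(W_2)$. We may assume $b_n(\alpha)<\infty$ and apply Lemma~\ref{lem:dp} with $a=\alpha/n$ and $h_0=\tilde h(W)$. From $e^y-1\le y+y^2$ on $[0,1]$ and $\alpha\ge6/\eta$, we get $e^{\delta/a}-1\le\lambda/\alpha$. Hence
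\[
n\big(\tilde\psi(W')-\tilde\psi(W)\big)\le\frac{\lambda n\phi(W)}\alpha+\lambda b_n(\alpha).
\]
Multiply by $\alpha-1$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:oneshot}}
\emph{Upper bound.} Put $K$ in guessing form, let $q(z)\propto K(z|z)$, and take any killed walk from $q$. Multiply \eqref{eq:balance} by $\log K(z|y)$, and sum over $z$ in the support of $q$ and $y$ in the component of $z$. All these logarithms are finite. Lemma~\ref{lem:step} gives $\E\log K(Z|Z)\le\E\kappa(A)-H(Z|A)$. By \eqref{eq:diag}, $I_\infty(K)\le I(Z;A)+\E\kappa(A)$.

\emph{Lower bound.} Fix $q$. Take real variables $f(z,y)$, for $z$ in the support of $q$ and $y$ in its component. Maximise $F(f)=H(q)+\sum_zq(z)f(z,z)$ subject to
\begin{equation}\label{eq:gp}
\log\sum_ze^{\alpha f(z,x)-(\alpha-1)f(z,x')}\le\kappa(A)\qquad\text{for each action }A=(x,x',\alpha).
\end{equation}
The sum runs over those $z$ in the component of $x$, and constraints with an empty sum are omitted.

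First allow only a finite set of orders, containing $1$ and $2$. Order $1$ forces $f\le0$, and order $2$ forces $f(z,x')\ge2f(z,x)-b(2)$. So the feasible superlevel sets of $F$ are compact, and a maximiser $f$ exists. The constraints are convex, and a very negative constant satisfies them strictly. There are therefore Karush--Kuhn--Tucker multipliers $m_A\ge0$.

Let $q_A(z)$ be proportional to the summand in \eqref{eq:gp}, and set $\nu(z,A)=m_Aq_A(z)$. Stationarity is exactly \eqref{eq:balance}. Complementary slackness says that, whenever $m_A>0$,
\[
\sum_zq_A(z)\big[\alpha f(z,x)-(\alpha-1)f(z,x')\big]=\kappa(A)-H(q_A).
\]
Multiplying \eqref{eq:balance} by $f$ and summing now gives $F(f)=I(Z;A)+\E\kappa(A)\ge\Gamma_q$. By the finite intersection property, some $f$ with $F(f)\ge\Gamma_q$ satisfies \eqref{eq:gp} for all orders.

Let $\theta=b_*e^{-b(2)}/4$. Define $K(z|x)=\theta e^{f(z,x)}$ where $f$ is defined, and $K(z|x)=0$ elsewhere. Give the remaining probability, at least $1-\theta$, to a new output $\bot$. The moment of order $\alpha$ is at most
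\[
\theta e^{(\alpha-1)b(\alpha)}+(1-\theta)^{1-\alpha}.
\]
We have $(1-\theta)^{-1}\le1+b_*/3$. For $\alpha\ge2$ it follows that $(1-\theta)^{-\alpha}\le e^{(\alpha-1)b(\alpha)}$, so \eqref{eq:renyi} holds. At $\alpha=2$ the moment is at most $1+b_*/4+b_*/3\le e^{b_*}$, so $D_\alpha\le D_2\le b_*\le b(\alpha)$ for $\alpha<2$. Thus $K$ is private. Finally, Jensen's inequality gives
\[
I_\infty(K)\ge\log\theta+\log\sum_ze^{f(z,z)}\ge\log\theta+F(f)\ge\log\theta+\Gamma_q .
\]
Take the supremum over $q$. \hfill\IEEEQED

\subsection{Averaging over Orbits}
\begin{lemma}\label{lem:upper}
For every $R>0$ there is a law $p$ with $\limsup_nL_n(R)/n\le v_{p,R}(\Id)$.
\end{lemma}
\begin{IEEEproof}
For each $n$ take a channel within $1$ of the supremum $L_n(R)$, and put it in guessing form $K$. Some type class, of type $p_n$, carries at least a fraction $(n+1)^{-k}$ of $\sum_zK(z|z)$. Let $Z$ have law proportional to $K(z|z)$ on that class, so $H(Z)\le nR$. Pass to a subsequence that realises the limit superior and along which $p_n\to p$.

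\emph{A recursion on orbits.} For a lattice kernel $W$, let $X^W$ be uniform, given $Z$, on the databases of conditional type $W$. Define
\[
u_n(W)=\tfrac1n\big[H(Z)+\E\log K(Z|X^W)\big].
\]
This is finite for large $n$, and at most $R$. By \eqref{eq:diag}, $u_n(\Id)\ge L_n(R)/n-o(1)$.

Call $W$ and $W'$ \emph{neighbours} if $W'$ is obtained by moving one record, in some row $j$, from a value $u$ to an adjacent value $u'$. Choose a uniformly random position with $(Z_i,X_i^W)=(j,u)$ and change it to $u'$. The resulting law is invariant under permutations fixing $Z$, so it is the law of $X^{W'}$. This couples the two databases so that $X^W\sim X^{W'}$.

The size estimates for types give $I(Z;X^W)\le nI_{p_n}(W)+k^2\log(n+1)$. Revealing $X^{W'}$ as well adds at most $\log(nk)$. Therefore $I(Z;X^W,X^{W'})\le nF_n(W)$, where
\[
F_n(W)=\min\{I_{p_n}(W),R\}+\frac{k^2\log(n+1)+\log(nk)}n .
\]
Fix $a>0$ with $\Lambda(a)<\infty$, and let $n>1/a$. Apply Lemma~\ref{lem:step} to the action $(X^W,X^{W'},na)$, whose cost is at most $n\Lambda(a)$, and also to $(X^W,X^W,1)$. We obtain
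\begin{equation}\label{eq:rec}
u_n(W)\le\frac1{na}\big[F_n(W)+\Lambda(a)\big]+\Big(1-\frac1{na}\Big)u_n(W'),\qquad u_n(W)\le F_n(W).
\end{equation}

\emph{Following a curve.} Take a $B$-Lipschitz curve in $\W_p$ from $\Id$, with $B>0$, whose integral $Q$ in \eqref{eq:value} is finite. Fix a time step $\sigma>0$ and an integer $N$. Put $W^i=W_{i\sigma}$ and $a_i=d_p(W^i,W^{i+1})/\sigma$. Monotonicity and convexity of $\Lambda$ give
\begin{equation}\label{eq:jensen}
\Lambda(a_i)\le\frac1\sigma\int_{i\sigma}^{(i+1)\sigma}\Lambda(|\dot W_\tau|)\,d\tau<\infty .
\end{equation}
Extend each $W^i$ by identity rows outside the support of $p$. Round it to a lattice kernel $W_n^i$ for $p_n$, changing each joint probability by at most $1/n$. Use the same rounding for equal kernels, and take $W_n^0=\Id$.

Suppose $a_i>0$. Transport problems with integer marginals have integer optima. So $W_n^i$ and $W_n^{i+1}$ are joined by $m=na_i\sigma+o(n)$ neighbour steps. For large $n$, every joint law on the way is within total variation $2B\sigma$ of that of $(p,W^i)$. Iterating \eqref{eq:rec} with $a=a_i$ yields
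\[
u_n(W_n^i)\le(1-y_n)\big[\min\{I_p(W^i),R\}+\omega(2B\sigma)+\Lambda(a_i)+o(1)\big]+y_nu_n(W_n^{i+1}),
\]
where $y_n=(1-1/(na_i))^m\to e^{-\sigma}$. If $a_i=0$, then $W_n^i=W_n^{i+1}$, and the second part of \eqref{eq:rec} gives the same inequality with $y_n=e^{-\sigma}$.

Chain these inequalities over $i<N$, and use $u_n(W_n^N)\le R$. The $i$th bracket has limiting weight $e^{-i\sigma}(1-e^{-\sigma})$. For $\tau\in[i\sigma,(i+1)\sigma]$ this weight is at most $\sigma e^\sigma e^{-\tau}$, and $I_p(W^i)\le I_p(W_\tau)+\omega(2B\sigma)$. With \eqref{eq:jensen} we conclude that
\[
\limsup_nu_n(\Id)\le e^\sigma\big[Q+2\omega(2B\sigma)\big]+e^{-N\sigma}R .
\]
Let $N\to\infty$, then $\sigma\to0$, and take the infimum over curves.
\end{IEEEproof}

\subsection{Channel Matrices from the Value Function}
\begin{lemma}\label{lem:lower}
Fix $p$, $R>0$ and $\eta\in(0,\frac12)$ with $R':=R-\omega(3\eta)-2\eta>0$. For all large $n$ there are databases $z_1,\dots,z_M$, with $e^{nR'}/3\le M\le e^{nR'}$, and a $(b_n,P_n)$-private channel $K$ with outputs $\{1,\dots,M,\bot\}$, such that the following hold.
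\begin{enumerate}
\item[(a)] $K(i|z_i)\ge e^{-n\psi(\Id)-o(n)}$, uniformly in $i$.
\item[(b)] If $\psi(\Id)=0$, then the $z_i$ are distinct and $K(i|z_i)=1-\eta$.
\item[(c)] If $\Lambda(a)=ca^2$, then $K$ is $\sqrt{2c/n}$-Gaussian private.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Implied constants may depend on $G,\Lambda,p,R,\eta$, but not on $n$, $\alpha$ or the databases.

\emph{Step 1: the code.} Take types $p_n\to p$ with the same support as $p$. Draw $\lfloor e^{nR'}\rfloor$ databases independently and uniformly from the class of $p_n$. When $x$ is in the component of $z_i$, let $W_{i,x}\in\W_p$ be its conditional type given $z_i$.

For fixed $x$ and a lattice kernel $W$, the event $W_{i,x}=W$ has probability at most $(n+1)^ke^{-nI_{p_n}(W)}$. A binomial variable reaches $y$ with probability at most $2^{-y}$ once $y$ is at least six times its mean. A union bound over the at most $k^n(n+1)^{k^2}$ pairs $(x,W)$ shows that, with probability tending to one,
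\begin{equation}\label{eq:count}
\#\{i:W_{i,x}=W\}\le(n+1)^{k+2}\max\big\{1,e^{n(R'-I_{p_n}(W))}\big\}\qquad\text{for all }x,W.
\end{equation}

If $\psi(\Id)=0$, we also expurgate. In that case $h(\Id)=0$, so $R\le H(p)$ and $R'\le H(p)-2\eta$. Choose $t\in(0,\eta/4)$ so that Hamming balls of radius $3tn$ have at most $e^{\eta n}$ elements. The expected fraction of codewords with another codeword in such a ball tends to zero. Delete them. Graph distance is at least Hamming distance, so the survivors satisfy $d(z_i,z_{i'})>3tn$. In either case, fix a code that satisfies \eqref{eq:count} and retains at least half of the words drawn.

\emph{Step 2: the channel.} Define a cap $g$ by
\[
g(m)=\begin{cases}
\exp(-n^{1/4})&\text{if }\psi(\Id)>0,\\
(1-\eta)\exp\big(-n^{-3/4}\min\{m,tn\}\big)&\text{if }\psi(\Id)=0.
\end{cases}
\]
Its least value is $g_*=e^{-\Theta(n^{1/4})}$. For $x$ in the component of $z_i$ put
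\[
K(i|x)=\min\big\{g(d(z_i,x)),\ e^{-n\tilde\psi(W_{i,x})}\big\},
\]
and put $K(i|x)=0$ otherwise. The remaining probability goes to $\bot$; Step 3 shows that it is positive. Claims (a) and (b) follow from $\tilde\psi(\Id)\le\psi(\Id)$.

\emph{Step 3: far outputs.} Fix $x$. Call $i$ \emph{near} if $\psi(\Id)=0$ and $d(z_i,x)<tn+1$. For large $n$ there is at most one near index. Call the other indices with $z_i$ in the component of $x$ \emph{far}. For a far index the cap equals $g_*$ at $x$ and at every neighbour of $x$.

Let $i$ be far and $W=W_{i,x}$. We have $K(i|x)\le e^{-n\tilde\psi(W)}$ and $K(i|x)\le g_*^{1-\lambda}e^{-\lambda n\tilde\psi(W)}$. Since $0\le\phi\le\tilde\psi$, these give
\[
K(i|x)\,e^{\lambda n\phi(W)}\le\min\big\{e^{-n\tilde h(W)},\ g_*^{1-\lambda}\big\}.
\]
If $I_{p_n}(W)<R'$, use the first bound; for large $n$ we then have $\tilde h(W)\ge R'-I_{p_n}(W)+\eta$. Otherwise use the second. By \eqref{eq:count},
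\begin{equation}\label{eq:xi}
\sum_{i\text{ far}}K(i|x)\,e^{\lambda n\phi(W_{i,x})}\le\xi:=(n+1)^{k^2+k+2}\max\{e^{-\eta n},g_*^{1-\lambda}\}.
\end{equation}
The quantity $\xi$ decays faster than every power of $n$. In particular the far indices have total probability at most $\xi$ at $x$. The same argument bounds their total probability at any neighbour of $x$. Since $g\le1-\eta$, we have $K(\bot|x)\ge\eta-\xi>0$.

Now fix $x'\sim x$, and let $\ell_i=\log\big(K(i|x)/K(i|x')\big)$. For far $i$ the two caps agree, so $\ell_i\le n\big(\tilde\psi(W_{i,x'})-\tilde\psi(W_{i,x})\big)_+$. Also
\[
d_p(W_{i,x},W_{i,x'})\le\max_j\frac{p(j)}{np_n(j)}=\frac{1+o(1)}n .
\]
So Lemma~\ref{lem:smooth} applies for large $n$. Together with \eqref{eq:xi} it gives
\begin{equation}\label{eq:far}
\sum_{i\text{ far}}K(i|x)\,e^{(\alpha-1)\ell_i}\le\xi\,e^{\lambda(\alpha-1)b_n(\alpha)}\qquad(\alpha\ge\alpha_0).
\end{equation}

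\emph{Step 4: the other outputs.} Let $y$ and $y'$ be the probabilities of the near index at $x$ and $x'$, both zero if there is none. For a near index $i$, the kernels $W_{i,x}$ and $W_{i,x'}$ are within $d_p$-distance $(1+o(1))(t+2/n)\le\eta$ of $\Id$. So $\tilde\psi$ vanishes at both, and $y,y'$ are values of $g$ at arguments differing by at most one.

Since $y,y'\le1-\eta$, the laws $(y,1-y)$ and $(y',1-y')$ have log-likelihood ratios bounded in absolute value by some $\epsilon_1=O(n^{-3/4})$. Moreover $K(\bot|x)$ lies between $(1-\xi/\eta)(1-y)$ and $1-y$, and likewise at $x'$. The near index and $\bot$ therefore contribute at most $e^{(\alpha-1)\gamma(\alpha)}$ to the moment of order $\alpha$, where
\[
\gamma(\alpha)=\min\{\epsilon_1,\alpha\epsilon_1^2/2\}+2\xi/\eta .
\]

\emph{Step 5: R\'enyi privacy.} Recall that $b_n(\alpha)\ge c_0\min\{\alpha/n,1\}$. Hence, for large $n$, $\gamma(\alpha)\le b_n(\alpha)/2$ for all $\alpha>1$. For $\alpha\ge\alpha_0$ with $b_n(\alpha)<\infty$, the full moment is at most
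\[
e^{(\alpha-1)b_n(\alpha)/2}+\xi e^{(\alpha-1)b_n(\alpha)}\le e^{(\alpha-1)b_n(\alpha)},
\]
because $(\alpha-1)b_n(\alpha)\ge c_0/n$ and $\xi=o(1/n)$.

At the fixed order $\alpha_0$ we have $\gamma(\alpha_0)=O(n^{-3/2})$ and $b_n(\alpha_0)=O(1)$. Step 4 and \eqref{eq:far} then give $D_{\alpha_0}=O(n^{-3/2})$. So for $\alpha<\alpha_0$ and large $n$, $D_\alpha\le D_{\alpha_0}\le c_0/n\le b_n(\alpha)$.

\emph{Step 6: Gaussian privacy.} Let $\mu=\sqrt{2c/n}\le1$, so that $b_n(\alpha)=\alpha\mu^2/2$, and write $\epsilon=s\mu$. Restricting to the event $Y\ge\epsilon+\mu$ shows that the right side of \eqref{eq:gdp} is at least
\begin{equation}\label{eq:gauss}
\frac\mu2\Pr\big(N(0,1)\ge s+1\big)\ge\frac\mu6\,e^{-(s+2)^2/2}.
\end{equation}
For $s\le1$, the left side of \eqref{eq:gdp} is at most the total variation distance. This is $O(n^{-3/4})=o(\mu)$, which suffices.

For $s>1$, the near index and $\bot$ contribute nothing, since their log-likelihood ratios are $O(n^{-3/4})<\epsilon$. Apply Markov's inequality to \eqref{eq:far} with $\alpha=1+s/(\lambda\mu)$, which exceeds $\alpha_0$ for large $n$. The far indices contribute at most
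\[
\sum_{i\text{ far}:\ \ell_i>\epsilon}K(i|x)\le\xi\exp\Big(\frac{s\mu}2-\frac{s^2}{2\lambda}\Big).
\]
As $\lambda<1$ is fixed, the ratio of this bound to the right side of \eqref{eq:gauss} is $O(\xi/\mu)$ uniformly in $s$. This tends to zero, which proves (c).
\end{IEEEproof}

\subsection{Proof of Main Theorem~\ref{thm:main}}
The channel of Lemma~\ref{lem:lower} has at most $e^{nR}$ outputs, and
\[
I_\infty(K)\ge\log\sum_iK(i|z_i)\ge n\big(R'-R+v_{p,R}(\Id)\big)-o(n).
\]
Letting $\eta\to0$ gives $\liminf L_n(R)/n\ge v_{p,R}(\Id)$ for every $p$. With Lemma~\ref{lem:upper}, this proves that $L_n(R)/n\to V(R)$ and that the supremum is attained. The guessing form has at most $k^n$ outputs, so $L_n=L_n(\log k)$.

Next suppose $V(R)=R>0$. For a maximising $p$ we have $\psi(\Id)=0$. Take the uniform prior on the code of Lemma~\ref{lem:lower}(b). Fano's inequality gives $C_n\ge(1-\eta)\log M-\log2$. Letting $\eta\to0$ shows $\liminf C_n/n\ge R$, and hence $\liminf C_n/n\ge\mathsf C$.

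Conversely, let $R,\eta>0$, and suppose that for infinitely many $n$ some private channel and prior $\pi$ have $I(X;Z)\ge n(R+2\eta)$. Let $\imath=\log\big(K(Z|X)/P_Z(Z)\big)$ be the information density. Since $\imath\le-\log\pi(X)$, we have $\Pr(\imath>n\log k+s)\le e^{-s}$ for $s\ge0$. So $\E(\imath-n\log k)_+\le1$, and consequently
\[
\Pr\big(\imath>n(R+\eta)\big)\ge\frac{\eta-1/n}{\log k}.
\]
Shannon's random coding bound~\cite{shannon} states that, for any $M$ and $s>0$, there are $M$ inputs and a decoder with average success probability at least $\Pr(\imath>\log M+s)-e^{-s}$. Take $M=\lfloor e^{nR}\rfloor$ and $s=n\eta$. The channel followed by this decoder is private, has $M$ outputs, and has $I_\infty\ge nR-O(1)$. Thus $V(R)=R$. This proves $\limsup C_n/n\le\mathsf C$.

For Gaussian privacy the upper bounds are inherited from concentrated privacy. The lower bounds hold by Lemma~\ref{lem:lower}(c). \hfill\IEEEQED

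\subsection{Proofs of Theorems~\ref{thm:window} and~\ref{thm:ode}}
Let $\Lambda(a)=ca^2$. By Cauchy--Schwarz, a curve that covers distance $t$ by time $T$ pays
\[
\int_0^Te^{-\tau}c|\dot W_\tau|^2\,d\tau\ge\frac{ct^2}{e^T-1},
\]
with equality along a geodesic at speed proportional to $e^\tau$. Optimising over $e^{-T}$ gives, for $B\ge0$,
\begin{equation}\label{eq:hit}
\sup_{T>0}\Big[Be^{-T}-\frac{ct^2}{e^T-1}\Big]=\big(\sqrt B-\sqrt c\,t\big)_+^2 .
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:window}]
For every $p$, some kernel sending all values to one vertex lies within distance $\varrho$ of $\Id$. It has zero mutual information. Moving to it and stopping gives $R-V(R)\ge(\sqrt R-\sqrt c\,\varrho)_+^2$, by \eqref{eq:psi} and \eqref{eq:hit}. Hence $\mathsf C\le c\varrho^2$ and $\mathsf L\le2\varrho\sqrt{c\log k}$.

Suppose that, for some $p$, every kernel with $I_p(W)\le R$ is at distance at least $t$ from $\Id$. In \eqref{eq:psi} a curve earns nothing before the first time $T$ that it meets such a kernel, and at most $Re^{-T}$ afterwards. So
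\begin{equation}\label{eq:low}
R-V(R)\le\big(\sqrt R-\sqrt c\,t\big)_+^2 .
\end{equation}
Take $p$ attaining $\varrho$. Now $d_p(\Id,W)$ is the mean distance between the input and output of $W$. If these were independent with the same marginals, the mean distance would be at least $\varrho$. Pinsker's inequality therefore allows $t=(\varrho-\Delta\sqrt{R/2})_+$.

By \eqref{eq:low}, $V(R)=R$ whenever $\sqrt R\,(1+\Delta\sqrt{c/2})\le\sqrt c\,\varrho$. This is the lower bound on $\mathsf C$. Fixing a small $R$ with $t>0$ gives $\mathsf L\ge V(R)=\Omega(\sqrt c)$ as $c\to0$.

Finally take $p$ uniform and $R<\log k$. By continuity some $t>0$, independent of $c$, is allowed in \eqref{eq:low}. So $V(R)=R$ for large $c$. Since $\mathsf C\le\mathsf L\le\log k$, both rates tend to $\log k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ode}]
We first show that
\begin{equation}\label{eq:scalar}
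V(R)=\inf\int_0^\infty e^{-\tau}\big[\min\{r(t_\tau),R\}+c\,\dot t_\tau^2\big]d\tau,
\end{equation}
over nondecreasing Lipschitz curves in $[0,\bar d]$ starting at $0$.

Let $p$ be uniform. The conditional entropy of the input of $W$ given its output is at most $\log\zeta(s)+s\,d_p(\Id,W)$ for every $s\ge0$. Hence $I_p(W)\ge r(d_p(\Id,W))$. Given a curve of kernels, let $t_\tau$ be the running maximum of $d_p(\Id,W_\tau)$, truncated at $\bar d$. Then $\dot t_\tau\le|\dot W_\tau|$ and $r(t_\tau)\le I_p(W_\tau)$. This proves ``$\ge$'' in \eqref{eq:scalar}.

For the reverse inequality, let $W^t(u|j)=e^{-sd(j,u)}/\zeta(s)$, with $s$ chosen to make the mean distance $t$, and let $W^0=\Id$. Each row has entropy $\log k-r(t)$, so $I_p(W^t)\le r(t)$ for every $p$. Row $j$ is uniform on each sphere about $j$, and the law of its radius increases stochastically with $t$. In a distance-regular graph, a step to a uniformly random outward neighbour carries the uniform law on one sphere to the uniform law on the next. Coupling the radii monotonically thus gives $d_p(W^t,W^{t'})\le|t-t'|$. This proves \eqref{eq:scalar}.

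Solve $w'=-2\sqrt{c(r-w)_+}$ backwards from $w(\bar d)=0$, using Peano's theorem. On any interval where $w>r$, the function $w$ is constant. As $r$ is nonincreasing and $w(\bar d)=r(\bar d)$, no such interval exists. So $0\le w\le r$, and $w$ solves \eqref{eq:ode}. Along any nondecreasing curve,
\[
-\frac d{d\tau}\big(e^{-\tau}w(t_\tau)\big)=e^{-\tau}\big[w+2\sqrt{c(r-w)}\,\dot t_\tau\big]\le e^{-\tau}\big[r+c\,\dot t_\tau^2\big].
\]
Equality holds along solutions of $\dot t_\tau=\sqrt{(r-w)/c}$. These exist for all time in $[0,\bar d]$, because the right side is continuous and vanishes at $\bar d$. Therefore $w(t)$ is the least value of $\int_0^\infty e^{-\tau}[r+c\dot t_\tau^2]\,d\tau$ over nondecreasing curves from $t$. This also proves uniqueness.

Now let $R=r(t)$. The cap in \eqref{eq:scalar} is active until the curve reaches $t$ and inactive afterwards. For $t=0$ this gives $V(R)=w(0)$. For $t>0$, a curve that never reaches $t$ costs at least $R$. The best curve that first reaches it at time $T$ costs
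\[
R-e^{-T}\big(R-w(t)\big)+\frac{ct^2}{e^T-1}.
\]
Identity \eqref{eq:hit} gives the stated formula for $V$, and with it those for $\mathsf L$ and $\mathsf C$. Lastly, $w(0)=2\sqrt c\int_0^{\bar d}\sqrt{r-w}\,dt$, and $w\to0$ uniformly as $c\to0$. This gives the asymptotic form of $\mathsf L$.
\end{IEEEproof}

\section{Conclusions}
Under R\'enyi-type privacy, worst-case leakage is the cost of erasing information by motion along the adjacency graph. The policy fixes the available routes, and the budget fixes the price of speed. For arbitrary finite policies this determines min-entropy leakage up to an additive term independent of the graph. For unconstrained databases over a fixed finite domain, with orders scaled by $n$, it determines the exact min-entropy and Shannon rates.

Main Theorem~\ref{thm:main} does not cover publicly known counts, continuous record values, or guarantees consisting of a single pair $(\epsilon,\delta)$ with $\delta>0$. For count constraints Theorem~\ref{thm:oneshot} already applies, and it would be useful to identify the control problem that arises there in the limit.

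\end{document}
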